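# Quadratic Finance with a Running Total

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic Finance (QF) funds a public good optimally when fully informed citizens contribute simultaneously. We ask what it funds when they contribute one at a time, irrevocably and in public. Suppose citizens share a concave, sublinear benefit function $V$, scaled by bounded, independent private intensities with nonincreasing densities. In a large society every equilibrium then funds the level $F$ solving $V(F)=\max_{F'}[V(F')-F'/2]$. QF thus pays for any project whose first dollar returns more than fifty cents, and it can overspend by an arbitrarily large factor. In the same model, no mechanism mapping contributions to funding is efficient for all $V$. Among mechanisms that spend nothing on wasteful projects in the limit, halving the match is optimal for every $V$ at once. The formula for QF extends to independent, identically distributed preferences of any sufficiently smooth shape if the tally carries a little noise.

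## 1. Introduction

A sponsor who matches donations must decide what to tell donors while the campaign is open. The usual choice is to display a running total. Buterin, Hitzig and Weyl (2019; henceforth BHW) suggest such a display for their Quadratic Finance mechanism, under which a project receives the square of the sum of the square roots of its contributions. Their proof of optimality, however, sets timing aside.

Timing matters because a visible contribution changes what everyone after it gives. One might expect this effect to fade in a large society, where each contribution is small. It does not, since each contribution is seen by correspondingly many people. One might then expect a game with so many rounds to be intractable, but it has a simple solution.

In our baseline model, citizens value a project through a common benefit function $V$ that the sponsor does not know. They differ in privately known intensities, which are bounded and independent, with low intensities at least as common as high ones. Under *any* funding mechanism, the expected benefit delivered in equilibrium then equals the value of a single planner's decision problem. This has three consequences for a large society with concave, sublinear $V$.

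First, QF funds the level $F$ at which
$$V(F)=\max_{F'\ge0}\,\bigl[V(F')-F'/2\bigr],$$
whatever the order of arrival. The gross benefit that citizens obtain is the net benefit that a planner would obtain if money cost half as much. If $V(F)=F^{0.9}/0.9$, this means spending about 79 times the optimal amount.

Second, no other formula restores efficiency. A mechanism that declines all wasteful projects must underperform on every worthwhile one. Among such mechanisms, the best for every $V$ is BHW's capital-constrained rule with the match cut exactly in half.

Third, if the sponsor is willing to risk some waste and projects can usefully absorb at most one unit of money, the smallest achievable worst-case loss is exactly $1/4$. QF's is $1/2$, and doubling QF attains the bound.

Section 2 gives background. Section 3 sets out the model and shows that QF has an approximately efficient equilibrium when contributions are sealed. Section 4 proves the results above. Section 5 varies the assumptions and extends the formula to preferences that differ in shape, given a slightly noisy tally. Section 6 discusses applications and Section 7 concludes.

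## 2. Background

### 2.1 The timing of contributions

Under private contributions, one citizen's gift lowers the marginal value of another's. Under QF it also raises the rate at which the other's gift is matched. An early donor can therefore either discourage her successors or recruit them. They in turn anticipate their own influence, and these effects compound through the whole queue.

### 2.2 Literature

The closest work on QF is Freitas and Maldonado (2022), who find that private information makes simultaneous QF inefficient outside knife-edge cases. Pasquini (2020, 2022) studies limited matching funds. We know of no earlier solution of QF with sequential, observed contributions.

For unmatched contributions, Varian (1994) showed that sequential play reduces provision, and Bag and Roy (2011) showed that private values can reverse this conclusion. Admati and Perry (1991) study alternating contributions to a threshold project. Hinnosaar (2018) solves sequential contests among identical, fully informed players by inverting best responses. These papers analyze given games, whereas our reduction covers every funding rule and lets us optimize over rules.

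The reduction combines the envelope argument of Myerson (1981) with Khinchine's (1938) representation of monotone densities. Two ideas from the study of present bias are related. Harris and Laibson (2013) replace a continuous-time game among successive selves by a single optimization problem. Gravin, Immorlica, Lucier and Pountourakis (2016) apply pricing theory step by step to an agent with a random bias. Our impossibility result recalls Mailath and Postlewaite (1990), but it permits unlimited subsidies and is driven by timing.

## 3. Model

### 3.1 Preferences and actions

As in BHW, utility is quasi-linear and separable across goods, and citizens ignore the cost of the subsidy. We may therefore study one good at a time. If the good receives $F$ and citizen $i\in\{1,\dots,N\}$ contributes $c_i\ge0$, her utility is
$$\theta_iV(F)/N-c_i .$$
Citizens know $V$, and the sponsor does not. We call $V$ *admissible* if it is nondecreasing and right-continuous, with $V(0)=0$ and $V(F)/F\to0$ as $F\to\infty$. We call it *regular* if it is also concave.

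The intensities $\theta_i$ are private and independent, with commonly known distributions that may differ. They lie in $[0,b]$, where $b$ does not depend on $N$. Their average $\bar\theta$ has mean 1, so $V$ is the expected total benefit and $E|\bar\theta-1|\le b/\sqrt N$.

**Assumption 1 (Dispersion).** Each $\theta_i$ has a distribution function that is concave on $[0,\infty)$.

That is, $\theta_i$ has a nonincreasing density and possibly an atom at zero. Uniform distributions on $[0,a]$ and truncated exponentials qualify. We maintain this assumption through Section 5.1.

By Khinchine's representation, $\theta_i$ is distributed as $R_i\zeta_i$, where $\zeta_i$ is uniform on $[0,1]$ and $R_i\in[0,b]$ is independent of it. (If the density is $f$, then $R_i$ has law $-r\,df(r)$ on $(0,b]$ and the same atom at zero.) We take the $R_i$ independent. Their average $\bar R$ has mean 2 and converges to 2 in probability.

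### 3.2 Funding mechanisms

Citizens move in the order $1,\dots,N$. Citizen $i$ sees the history $h=(c_1,\dots,c_{i-1})$ and then pays $c_i$ irrevocably.

**Definition 1 (Mechanism and Equilibrium).** A *mechanism* is a Borel map $\Phi:\mathbb R_+^N\to\mathbb R_+$ from contributions to funding. Given Borel strategies $c_i(h,\theta_i)$, let $g_i(c_1,\dots,c_i)$ be the expectation of $V(F)$ after the first $i$ moves. The strategies form an *equilibrium* if, for all $i$, $h$ and $\theta\in[0,b]$, the contribution $c_i(h,\theta)$ maximizes $\theta g_i(h,c)/N-c$ over $c\geq 0$.

Beliefs about predecessors' types play no role, because values are private and independent. A mechanism may be discontinuous or asymmetric. It may depend on $N$ and on the distributions of intensities, but not on $V$.

**Definition 2 ($\alpha$-QF).** For $\alpha>0$ and $\beta=\max(1-\alpha,0)$, the $\alpha$-QF mechanism is
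$$F=\alpha x^2+\beta y,\qquad x=\sum_i\sqrt{c_i},\quad y=\sum_ic_i .$$

This is QF when $\alpha=1$, BHW's capital-constrained QF when $\alpha<1$, and a multiple of QF when $\alpha>1$.

### 3.3 Welfare and optimality

Expected welfare is $W_N=E[\bar\theta V(F)-F]$. The large-society optimum is $W^*=\max_F[V(F)-F]$, and $F^*$ denotes the smallest maximizer. All limits hold $V$ fixed as $N\to\infty$.

### 3.4 Sealed contributions

We first check that private information is not the source of the inefficiency that follows.

**Proposition 1 (Sealed QF).** *If $V$ is regular and contributions are simultaneous, QF has Bayesian equilibria with $W_N\to W^*$.*

**Proof.** Consider profiles in which type 0 gives nothing. Put $K=\sum_iNc_i/\theta_i$, with $0/0=0$, and $\Pi=E[V(F)-K]$. Citizen $i$'s interim payoff, multiplied by $N/\theta_i$, is the part of $\Pi$ that her type controls. So a maximizer of $\Pi$ is an equilibrium once a null set of types is switched to best responses.

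By Cauchy–Schwarz, $F\le\bar\theta K\le bK$. Since $V$ is sublinear, $\Pi$ is bounded above and $E F$ is bounded over profiles with $\Pi\ge0$. Best responses to such profiles exist, are uniformly bounded and are nondecreasing in type. Switching to best responses one citizen at a time does not lower $\Pi$, so a maximizing sequence can be taken bounded and nondecreasing. Helly's selection theorem, bounded convergence and Fatou's lemma then give a maximizer.

The profile $\sqrt{c_i}=\theta_i\sqrt{F^*}/N$ has $\Pi=E[V(\bar\theta^2F^*)-\bar\theta F^*]\to W^*$. At the maximizer, therefore, $Y=V(F)-F/\bar\theta$ satisfies $\liminf EY\ge W^*$. Also $Y\le\max_{F'}[V(F')-F'/\bar\theta]$, which is bounded and tends to $W^*$ in probability. Hence $E|Y-W^*|\to0$, and $W_N=E[\bar\theta Y]\to W^*$. ∎

## 4. Analysis and Design

### 4.1 Equilibrium as a planning problem

Imagine a planner who chooses all the contributions herself. She learns $R_i$ just before choosing $c_i$, pays $Nc_i/R_i$ for it, and must choose $c_i=0$ if $R_i=0$. At the end she receives $V(F)$. Her values satisfy
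$$g_N=V\circ\Phi,\qquad g_{i-1}(h)=E\Bigl[\sup_{c\ge0}\bigl\{g_i(h,c)-Nc/R_i\bigr\}\Bigr],\tag{1}$$
where the supremum is read as $g_i(h,0)$ when $R_i=0$.

**Proposition 2 (Planner Representation).** *For every mechanism, every admissible $V$ and every equilibrium, the expected benefits $g_i$ of Definition 1 are finite and satisfy (1).*

**Proof.** Suppose $g_i$ is finite and fix $h$. Let
$$M(\theta)=\max_c\,[\theta g_i(h,c)-Nc],\qquad a(\theta)=g_i\bigl(h,c_i(h,\theta)\bigr).$$
For $\theta<\theta'$, each type can imitate the other, so
$$(\theta'-\theta)\,a(\theta)\le M(\theta')-M(\theta)\le(\theta'-\theta)\,a(\theta').$$
Thus $a$ is nondecreasing and bounded on $[0,b]$. Since $M(0)=0$, we have $M(r)=\int_0^ra$. For $r>0$ it follows that
$$E\,a(r\zeta_i)=\frac{M(r)}r=\max_c\,[g_i(h,c)-Nc/r].$$
Type 0 gives nothing, so $a(0)=g_i(h,0)$. Now $g_{i-1}(h)=E\,a(\theta_i)=E\,a(R_i\zeta_i)$, which is finite and equals (1). ∎

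The proposition equates the citizens' *gross* benefit with the planner's *net* value. It does not say that they choose the planner's funding level. Because (1) preserves order and commutes with adding constants, backward induction gives the following.

**Corollary 1 (Monotonicity).** *Fix a mechanism and admissible $V,\tilde V$ with $V\le\tilde V+k$ for a constant $k$. If $F$ and $\tilde F$ are equilibrium funding levels for $V$ and $\tilde V$, then $E\,V(F)\le E\,\tilde V(\tilde F)+k$.*

### 4.2 Baseline analysis

We now solve the planner's problem for $\alpha$-QF. Write
$$m_\alpha=\max_{F\ge0}\Bigl[V(F)-\frac F{2\alpha}\Bigr].$$

**Proposition 3 (Expected Benefit).** *Let $V$ be admissible. Then $\alpha$-QF has an equilibrium for every $N$, and $E\,V(F)\to m_\alpha$ along every sequence of equilibria. If every $\theta_i$ is uniform on $[0,2]$, every equilibrium of QF has $E\,V(F)=m_1$ exactly, for every $N$.*

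**Proof.** The solution of (1) depends on the history only through the running totals $(x,y)$. We regard $g_i$ as a function on $\mathbb R_+^2$, and it is nondecreasing in both arguments. Put $A=\alpha+\beta$ and
$$B=\alpha\bar R+\frac{\beta b}N,\qquad \Gamma(z,B)=\sup_{K\ge0}\Bigl[V\bigl((z+\sqrt{BK})^2\bigr)-K\Bigr].$$
Then $B\le Ab$, and $B\to2\alpha$ in probability.

Suppose the planner spends $K=\sum_{j>i}Nc_j/R_j$ on the remaining moves. Then $(\sum_{j>i}\sqrt{c_j})^2\le\bar RK$ by Cauchy–Schwarz, and $\sum_{j>i}c_j\le bK/N$. By Minkowski's inequality, final funding satisfies $\sqrt F\le\sqrt{\alpha x^2+\beta y}+\sqrt{BK}$. Seeing all the $R_j$ in advance cannot hurt her, so
$$g_i(x,y)\le E\,\Gamma\bigl(\sqrt{\alpha x^2+\beta y},\,B\bigr)\le V(4\alpha x^2+4\beta y)+C,\tag{2}$$
where $C=\sup_K[V(4AbK)-K]<\infty$.

By (2), $g_i$ grows sublinearly in a citizen's contribution. The suprema in (1) can therefore be restricted to compact sets, locally uniformly in $(x,y)$. By backward induction and Fatou's lemma, each $g_i$ is upper semicontinuous. So maximizers exist and can be selected measurably. By the proof of Proposition 2, these selections generate the $g_i$, and hence they form an equilibrium.

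The function $\Gamma(0,B)=\max_F[V(F)-F/B]$ is convex in $1/B$ and hence continuous at $B=2\alpha$. So (2) gives $\limsup g_0(0,0)\le m_\alpha$.

Conversely, the planner can set $\sqrt{c_j}=tR_j/(2N)$. This costs $t^2\bar R/4$ and yields funding of at least $\alpha t^2\bar R^2/4$. Hence $\liminf g_0(0,0)\ge V(F)-t^2/2$ whenever $\alpha t^2>F$. Let $t^2\downarrow F/\alpha$ and maximize over $F$.

In the uniform case $R_i\equiv2$. Under QF the cheapest way to reach $F$ is $c_i=F/N^2$ for all $i$, which costs the planner $F/2$. ∎

For regular $V$, let $F_\alpha$ be the smallest solution of
$$V(F_\alpha)=m_\alpha .$$
The next result shows that funding itself concentrates there.

**Proposition 4 (Funding Level).** *Let $V$ be regular. Along every sequence of equilibria of $\alpha$-QF,*
$$E|F-F_\alpha|\to0\qquad\text{and}\qquad W_N\to V(F_\alpha)-F_\alpha .$$

**Proof.** Let $\rho=\sqrt{A/\alpha}$. For $\lambda\ge1$ and $s\ge0$,
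$$g_i(\lambda x,\lambda^2y)\le\lambda^2g_i(x,y),\qquad g_i(x+s,y+s^2)\le g_i(x+\rho s,y).$$
For $i=N$, the first inequality follows from concavity and $V(0)=0$, and the second from $\alpha(x+s)^2+\beta s^2\le\alpha(x+\rho s)^2$. Both are preserved by (1). Taking $\lambda=1+\rho s/x$ gives, for $x>0$,
$$g_i(x+s,y+s^2)\le(1+\rho s/x)^2\,g_i(x,y).\tag{3}$$

Let $(x_i,y_i)$ be the equilibrium totals after $i$ moves, and put
$$s_i=\sqrt{c_i},\qquad D_i=g_i(x_i,y_i)-g_i(x_{i-1},y_{i-1})\ge0.$$
Citizen $i$ could have given nothing, so $s_i^2\le bD_i/N$. Since $y\le x^2$ along the path, (2) gives $g_i\le C_0(1+x^2)$ there.

Fix $\eta\in(0,1]$ and take $N$ large. Constants below may depend on $\eta$ but not on $N$. There are two cases.

- If $x_{i-1}<\eta$, then $s_i^2\le bC_0(1+(1+s_i)^2)/N$, so $s_i\le\eta$.
- If $x_{i-1}\ge\eta$, then (3) gives $D_i\le C_1(s_ix_{i-1}+s_i^2)$. Combined with $s_i^2\le bD_i/N$, this yields $s_i\le C_2x_{i-1}/N$ and $D_i\le C_3x_{i-1}^2/N$.

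Let $\tau$ be the first $i$ with $x_i\ge\eta$, or $N$ if there is none. Then $x_\tau\le2\eta$ and $x_N\le2\eta e^{C_2}$. In particular $F$ is bounded uniformly in large $N$, and $D_i\le C_4/N$ for $i>\tau$.

The process $M_i=g_i(x_i,y_i)$ is a martingale ending at $V(F)$. Its $i$th increment is $D_i$ minus the conditional mean of $D_i$. Hence $E(M_N-M_\tau)^2\le C_4^2/N$.

By (2), $M_\tau$ is at most the constant $u_N=E\,\Gamma(2\eta\sqrt A,B)$. Since $EM_\tau=M_0$,
$$E|M_\tau-M_0|=2E(M_\tau-M_0)_+\le2(u_N-M_0).$$
The function $\Gamma$ is continuous because $V$ is continuous and sublinear, and $M_0\to m_\alpha$ by Proposition 3. Therefore
$$\limsup_N E|V(F)-m_\alpha|\le2\bigl[\Gamma(2\eta\sqrt A,2\alpha)-\Gamma(0,2\alpha)\bigr].$$
The right side vanishes as $\eta\to0$.

If $V\equiv0$, nobody contributes. Otherwise $m_\alpha<\sup V$, so the concave function $V$ is strictly increasing near $F_\alpha$. Thus $F\to F_\alpha$ in probability, and both claims follow because $F$ is bounded. ∎

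### 4.3 Intuition

A heuristic calculation explains the factor of two. Let $g(t,x)$ be the expected benefit under QF when a fraction $t$ of the citizens has moved and the tally of square roots is $x$. The next citizen chooses $\sqrt c\approx\theta g_x/(2N)$, so the tally rises at speed $g_x/2$. Expected benefit does not drift along the equilibrium path, and so
$$g_t+\tfrac12g_x^2=0 .$$

A planner bearing the true cost of funding would instead satisfy $g_t+\frac14g_x^2=0$, because she subtracts what she spends. Citizens do not subtract what their successors spend, and with quadratic costs that spending is half of the gross gain. Their equation is the one for a planner who pays half price.

### 4.4 Properties of QF with a running total

**Proposition 5 (Direction and Size of the Distortion).** *Let $V$ be regular.*

1. *$F_\alpha>0$ if and only if $V'(0)>1/(2\alpha)$.*
2. *$F_1\ge F^*/2$.*
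3. *Suppose $F^*>0$ and $V$ is differentiable there. If $U(S)=V(S^2)$ is concave, then $F_1\le F^*$. If $U$ is convex, then $F_1\ge F^*$.*
4. *If $V(F)=F^\gamma/\gamma$ with $0<\gamma<1$, then $F^*=1$ and $F_1=(1-\gamma)^{1/\gamma}\,2^{1/(1-\gamma)}$, which is unbounded as $\gamma\to1$.*

**Proof.** Part 1 restates $m_\alpha>0$. For part 2, the slope of $V$ is at least 1 below $F^*$, so $m_1\ge V(F^*)-F^*/2\ge V(F^*/2)$.

For part 3, let $S^*=\sqrt{F^*}$, so that $U'(S^*)=2S^*$. If $U$ is concave, its tangent at $S^*$ gives
$$U(S)-S^2/2\le U(S^*)-(S-2S^*)^2/2$$
for all $S$, and hence $m_1\le V(F^*)$. If $U$ is convex, the inequality reverses, and $S=2S^*$ gives $m_1\ge V(F^*)$.

For part 4, the maximizer in $m_1$ is $2^{1/(1-\gamma)}$. So $F_1^\gamma/\gamma=2^{\gamma/(1-\gamma)}(1-\gamma)/\gamma$. ∎

The two kinds of error are very unequal. Underfunding is at most by half, while overfunding has no bound.

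| $\gamma$ | 0.25 | 0.5 | 0.75 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $F_1/F^*$ | 0.80 | 1 | 2.52 | 4.28 | 79.3 |

At $\gamma=0.8$ welfare is already negative, so society would do better to fund nothing.

### 4.5 Optimal design

We now let the sponsor choose any mechanism. A *design* is a sequence of mechanisms, one for each $N$, together with an equilibrium for each $N$ and each regular $V$. The first requirement in BHW's definition of optimality is that a project not worth its first dollar should receive nothing. Its large-society version is the following.

**Definition 3 (Prudence).** A design is *prudent* if $EF\to0$ for every regular $V$ with $V'(0)<1$.

By Propositions 4 and 5, $\alpha$-QF is prudent exactly when $\alpha\le1/2$.

**Proposition 6 (Optimality of the Half Match).** *For every prudent design and every regular $V$,*
$$\limsup_N E\,V(F)\le W^*\qquad\text{and}\qquad\limsup_N W_N\le W^*-F_{1/2}.$$
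*The $\frac12$-QF mechanism attains both bounds for every regular $V$.*

**Proof.** Since $m_{1/2}=W^*$, attainment follows from Proposition 4.

For the bounds, take $\varepsilon\in(0,1)$ and define
$$V_\varepsilon(F)=\min\{V(F),(1-\varepsilon)F\},\qquad k_\varepsilon=\max_F\,[V(F)-(1-\varepsilon)F].$$
Then $V_\varepsilon$ is regular, $V_\varepsilon'(0)<1$ and $V\le V_\varepsilon+k_\varepsilon$. By prudence, the expected benefit under $V_\varepsilon$ tends to zero. Corollary 1 gives $\limsup E\,V(F)\le k_\varepsilon$, and $k_\varepsilon\to W^*$ as $\varepsilon\to0$.

If $W^*=0$, the second bound follows from $W_N\le b\,E\,V(F)$. Otherwise $0<F_{1/2}<F^*$, so $V$ has a supergradient $p\ge1$ at $F_{1/2}$. This gives
$$EF\ge F_{1/2}+\frac{E\,V(F)-W^*}p.$$
For any $\delta\in(0,1/b)$ we have $V(F)\le\delta F+C_\delta$ for some constant $C_\delta$. Therefore $E[(\bar\theta-1)V(F)]\le b\delta\,EF+bC_\delta/\sqrt N$, and
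$$W_N\le E\,V(F)-(1-b\delta)\Bigl[F_{1/2}+\frac{E\,V(F)-W^*}p\Bigr]+o(1).$$
The right side increases in $E\,V(F)$ because $p\geq1$. So $\limsup W_N\le W^*-(1-b\delta)F_{1/2}$. Let $\delta\to0$. ∎

Since $F_{1/2}>0$ whenever $W^*>0$, a prudent design is inefficient on *every* worthwhile project. For $V(F)=2\sqrt F$ it can secure at most three quarters of the optimum.

A sponsor might instead tolerate some waste. Call $V$ a *unit project* if it is regular and constant on $[1,\infty)$. Define a design's *loss* on $V$ as $\ell(V)=\limsup_N(W^*-W_N)$.

**Proposition 7 (Minimax Loss).** *Every design has $\sup\ell(V)\ge1/4$ over unit projects. For $\alpha$-QF with $\kappa=1/(2\alpha)\le1$, the supremum equals $\max\{\kappa,(1-\sqrt\kappa)^2\}$. In particular, it is $1/2$ for QF and $1/4$ for 2-QF.*

**Proof.** Let $V_v(F)=v\min(F,1)$, and let $q_v$ be the equilibrium expectation of $\min(F,1)$ under $V_v$. For $w>1$ we have $V_w\le V_{1/2}+w-\frac12$. Corollary 1 then gives
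$$w(1-q_w)\ge\tfrac12(1-q_{1/2}).$$
Welfare under $V_v$ is at most $(v-1)q_v+o(1)$. Up to $o(1)$, the shortfall from $W^*$ is thus at least $q_{1/2}/2$ on $V_{1/2}$ and at least $(w-1)(1-q_w)$ on $V_w$. Hence
$$\ell(V_{1/2})+\frac w{w-1}\,\ell(V_w)\ge\frac12 .$$
Letting $w\to\infty$ proves the first claim.

For $\alpha$-QF, write $f=F_\alpha$. If $f\le F^*$, then $V(f)\ge V(F^*)-\kappa F^*$, so the loss is at most $\kappa F^*\le\kappa$.

If $f>F^*$, let $p\le1$ be a supergradient of $V$ at $f$, and let $F'\le1$ maximize $V(F)-\kappa F$. Then $F'\ge f>0$ and
$$\kappa F'=V(F')-V(f)\le p(F'-f),$$
so $f\le1-\kappa/p$. The loss is at most
$$(1-p)(f-F^*)\le(1-p)(1-\kappa/p)\le(1-\sqrt\kappa)^2.$$

Finally, $V_v$ has $f=1-\kappa/v$ for $v\ge\kappa$. Its loss tends to $\kappa$ as $v\to\infty$ and equals $(1-\sqrt\kappa)^2$ at $v=\sqrt\kappa$. ∎

## 5. Variations and Extensions

### 5.1 All-or-nothing projects

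Proposition 3 does not require concavity. Suppose a project costs 1, is worth $v$ if fully funded, and is worth nothing otherwise. Then $m_1=\max(v-\frac12,0)$, so under QF the probability of completion tends to
$$\max\Bigl(1-\frac1{2v},\,0\Bigr).$$
With intensities uniform on $[0,2]$ this is exact for every $N$ and every equilibrium. A project worth twice its cost fails a quarter of the time, and a project worth two thirds of its cost is built a quarter of the time.

### 5.2 Identical citizens

Assumption 1 cannot simply be dropped. If it is known that $\theta_i\equiv1$, the mechanism $F=Nc_1$ is efficient, so the impossibility results fail. The formula for QF can fail too, and the outcome can be worse than it predicts.

**Proposition 8 (Waste under Complete Information).** *Let $\theta_i\equiv1$ and $V(F)=v\min(F,1)$ with $\frac12<v<1$. For large $N$, every equilibrium of QF has $F\ge1$, although $F^*=0$ and $F_1=1-1/(2v)$.*

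**Proof.** Put $\varepsilon=v/N$ and $k_0=1$. Suppose that with $j$ citizens still to move and tally $x$, the final value of $\min(F,1)$ is $\min(x^2/k_j^2,1)$. This holds for $j=0$. The preceding citizen, facing tally $x$, chooses $z\ge x$ to maximize
$$\varepsilon\min(z^2/k_j^2,1)-(z-x)^2.$$

If $k_j^2>\varepsilon$, the objective is strictly concave up to $k_j$ and decreasing afterwards. Her choice yields the same form of outcome, with $k_{j+1}=k_j-\varepsilon/k_j$.

If $k_j^2\le\varepsilon$ and $x>0$, the objective is strictly increasing up to $k_j$, so she ensures $F\ge1$. Her predecessor can then obtain the maximal benefit at arbitrarily small cost. So $F\ge1$ in every equilibrium, provided $j+2\le N$.

It remains to bound the first such $j$. We have $k_{j+1}^2=k_j^2-2\varepsilon+\varepsilon^2/k_j^2$. Thus $k_j^2$ falls by at least $2\varepsilon-\varepsilon^{3/2}$ per step while it exceeds $\sqrt\varepsilon$, and then by at least $\varepsilon$ per step while it exceeds $\varepsilon$. Hence $j\le(1+o(1))N/(2v)$, which is below $N-2$ for large $N$. ∎

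### 5.3 Heterogeneous preferences and a noisy tally

A little noise in the tally restores the formula for QF without Assumption 1, and even without a common shape of preferences.

Let citizen $i$ have utility $v_i(F)/N-c_i$, where the privately known functions $v_i$ are independent and identically distributed. The distribution may be degenerate. Write $V=Ev_i$ and $S_+=\max(S,0)$. Assume that for some constant $L>0$, each function $u^v(S)=v(S_+^2)$ satisfies
$$u^v(0)=0,\qquad0\le(u^v)'\le L,\qquad(u^v)'\text{ is }L\text{-Lipschitz}.$$
For example, $v(F)=a\log(1+a'F)$ qualifies for any bounded joint distribution of $a,a'\ge0$.

The tally starts at zero. Just before each move it receives an independent normal shock with mean zero and variance $\sigma^2/N$, which remains in it. The citizen sees the tally and adds $\sqrt{c_i}$. If the final tally is $S$, funding is $F=S_+^2$.

**Proposition 9 (Noisy Tally).** *Fix $\sigma>0$ and let $Z$ be standard normal. For large $N$ the equilibrium is unique, and*
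$$E\,V(F)\to\sigma^2\log E\exp\bigl(V(\sigma^2Z_+^2)/\sigma^2\bigr),\qquad\limsup_N\operatorname{Var}V(F)\le\tfrac94L^2\sigma^2 .$$
*Consequently, as first $N\to\infty$ and then $\sigma\to0$, $V(F)$ converges in mean square to $\max_{F'}[V(F')-F'/2]$.*

**Proof.** Put $\delta=1/N$, and let $Pf(x)=Ef(x+\sigma\sqrt\delta Z)$. Let $f_k^v(x)$ be the expectation of $v(F)$ when $k$ citizens remain and the tally, before the next shock, is $x$. Then
$$f_0^v=u^v,\qquad f_{k+1}^v=P(f_k^v+r_k^v),\qquad r_k^v(x)=E_w\bigl[f_k^v(x+s_k^w(x))-f_k^v(x)\bigr].$$
Here $w$ is the mover's type, and $s_k^w(x)$ maximizes $\delta f_k^w(x+s)-s^2$ over $s\ge0$. Write $f_k$ and $r_k$ for the averages over $v$. Set
$$\lambda=4\pi L^2/\sigma^2,\qquad\Lambda=2Le^\lambda,\qquad K=L+(\Lambda^2/\sigma^2)(1+\log N).$$
All norms are supremum norms, and implied constants depend only on $L$ and $\sigma$. For large $N$ we prove by induction on $j\le N$ that, for all $v$,
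$$0\le(f_j^v)'\le2Le^{\lambda j\delta}\quad\text{and}\quad(f_j^v)'\text{ is }K\text{-Lipschitz}.\tag{4}$$
This holds for $j=0$. Assume it for all $j\le k$, where $k<N$.

*Best responses.* Let $j\le k$. Since $\delta K<2$, the mover's problem is strictly concave. Its unique solution satisfies $s=\frac\delta2(f_j^w)'(x+s)\le\delta\Lambda/2$, and $x+s$ is nondecreasing in $x$. Hence
$$s_j^w=\tfrac\delta2(f_j^w)'+O(\delta^2K),\qquad\|r_j^v\|\le\delta\Lambda^2/2,\qquad r_j=\tfrac\delta2(f_j')^2+O(\delta^2K).$$
Uniqueness also shows, inductively, that play depends on the history only through the tally.

*The average benefit.* We use the transformation of Hopf (1950) and Cole (1951), $Qf=\sigma^2\log P(e^{f/\sigma^2})$. With $\xi=\sigma\sqrt\delta Z$, the variable $Y=f_j(x+\xi)-f_j(x)$ satisfies $|Y|\le\Lambda|\xi|$ and $Y=f_j'(x)\xi+O(K\xi^2)$. A second-order expansion gives
$$Qf_j=f_j+EY+\frac{\operatorname{Var}Y}{2\sigma^2}+O(\delta^{3/2})=Pf_j+\tfrac\delta2(f_j')^2+O(\delta^{3/2}K).$$
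Also $P[(f_j')^2]=(f_j')^2+O(\sqrt\delta K)$. Therefore $f_{j+1}=Qf_j+O(\delta^{3/2}K)$. Since $Q$ is nonexpansive,
$$\|f_j-Q^jf_0\|=O(\sqrt\delta K)\qquad(j\le k+1).\tag{5}$$

The operator $Q$ preserves order and commutes with translations and with adding constants, so $Q^jf_0$ is $L$-Lipschitz. For $j\le k$, compare $f_j'$ with its difference quotient over an interval of length $\delta^{1/4}$. By (4) and (5),
$$f_j'\le L+O(\delta^{1/4}K)\le\tfrac32L.\tag{6}$$
Hence $E_ws_j^w\le\delta L$ for large $N$, and so $\|r_j^v\|\le2\delta L^2e^{\lambda j\delta}$.

*Closing the induction.* Iterating the recursion gives
$$f_{k+1}^v=P^{k+1}u^v+\sum_{n=1}^{k+1}P^nr_{k+1-n}^v.$$
Differentiating the Gaussian kernel gives, for bounded $r$,
$$\|(P^nr)'\|\le\frac{\|r\|}{\sigma\sqrt{n\delta}},\qquad\|(P^nr)''\|\le\frac{2\|r\|}{\sigma^2n\delta}.$$
By the second estimate, $(f_{k+1}^v)'$ has Lipschitz constant at most $L+(\Lambda^2/\sigma^2)\sum_{n\le N}1/n\le K$. By the first,
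$$\|(f_{k+1}^v)'\|\le L+\frac{2L^2}\sigma e^{\lambda(k+1)\delta}\int_0^\infty\frac{e^{-\lambda t}}{\sqrt t}\,dt=L+Le^{\lambda(k+1)\delta}.$$
Finally, $f_{k+1}^v$ is nondecreasing because $f_k^v$ and $x+s_k^w(x)$ are. This proves (4).

*Limits.* We have $E\,V(F)=f_N(0)$ and $Q^Nf_0(0)=\sigma^2\log E\,e^{f_0(\sigma Z)/\sigma^2}$. So (5) gives the first claim.

Let $S_i$ be the tally after $i$ moves. Then $f_{N-i}(S_i)$ is a martingale ending at $V(F)$. By (6), each increment has conditional variance at most
$$\tfrac94L^2E(\xi+s)^2=\tfrac94L^2\sigma^2\delta+O(\delta^{3/2}).$$
Summing gives the second claim.

As $\sigma\to0$, Laplace's method gives
$$\sigma^2\log\int e^{(f_0(S)-S^2/2)/\sigma^2}\frac{dS}{\sigma\sqrt{2\pi}}\;\to\;\max_S\,[f_0(S)-S^2/2]=\max_{F'}\,[V(F')-F'/2].\qquad∎$$

## 6. Applications

### 6.1 Open source software

Matching rounds run on public blockchains typically expose donations as they are made. To the extent that donors are forward-looking and give once, our baseline model offers their sponsors a choice. Sealing the round admits an approximately efficient equilibrium. Publishing a running total halves the marginal benefit needed to attract funds, from $1/\alpha$ in BHW's large-society analysis to $1/(2\alpha)$. A sponsor who publishes and wishes to avoid wasteful projects should set $\alpha=1/2$, even with an unlimited budget.

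A sponsor concerned with worst-case loss should instead set $\alpha=2$. That rule subsidizes even a lone donor, so it makes sense only when projects are vetted.

### 6.2 Campaign finance

BHW ask whether contributions to candidates should be public, with corruption and collusion in mind. Our results add a separate consideration. Disclosure *during* a campaign changes what QF funds even when everyone is honest, whereas disclosure after contributions close has no such effect. The matching rate and the disclosure schedule should therefore be chosen together.

## 7. Conclusion

With a common benefit function and dispersed private intensities, a public, sequential funding round delivers the expected benefit given by one planner's dynamic program. This yields the large-society outcome of QF in closed form, rules out an efficient replacement, and identifies the half match as the best prudent design.

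Several questions remain. We have held the matching rate fixed, although sponsors with a fixed pool adjust it after the round. We have not treated periodic disclosure, a choice of when to give, or the withdrawable pledges that BHW propose for nonconcave projects. Our impossibility results use the fact that a citizen's payment is settled when she acts, so refunds that depend on later contributions might escape them. Finally, the predicted overfunding of projects with nearly constant returns is large enough that it should be easy to test in the laboratory.
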